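\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hs}[1]{\lVert #1\rVert_{\mathrm{HS}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dT}{\delta_{\mathrm{tree}}}
\newcommand{\dC}{\delta_{\square}}
\newcommand{\dW}{\delta_{\mathrm{walk}}}
\newcommand{\dS}{\delta_{\mathrm{sparse}}}
\DeclareMathOperator{\mis}{mis}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Weisfeiler and Leman Keep Their Distance:\\
Graph Kernels with Polynomial Guarantees}
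\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph kernels with non-strict neighborhood comparison are meant to measure how
similar two graphs are, but their theory mostly concerns which graphs they
distinguish. We call a kernel faithful to a graph distance if the kernel distance
and the graph distance bound each other polynomially, with constants independent
of the size of the graphs. We construct a kernel that has exactly
Weisfeiler-Leman expressiveness and is faithful to the tree distance, the
approximate form of fractional isomorphism. Its main ingredient is a version of
color refinement that is stable under perturbations. We also obtain a complete
kernel faithful to the cut distance, and a polynomial-time walk kernel faithful
to the path distance. Thus all three distances admit bi-H\"older embeddings into
Hilbert space. Kernels built from weighted homomorphism densities lose an
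exponential instead. Finally, we show that no faithful kernel exists when
fractional isomorphism is measured on the scale of sparse graphs, even for maximum
degree four.
\end{abstract}

\section{Introduction}

A graph kernel places graphs in a Hilbert space, and a learning algorithm sees only
the resulting geometry. The usual measure of a kernel is its expressive power,
\emph{i.e.}, the pairs of graphs it maps to different points. Random walk
kernels~\cite{GFW} separate graphs with different walk counts, and the
Weisfeiler-Leman subtree kernel~\cite{Sher} separates those distinguished by color
refinement. Expressive power does not say whether similar graphs stay close, or
whether dissimilar graphs are separated by more than a negligible amount.

Grohe~\cite{Grohe} asked whether the geometry of vector embeddings corresponds to
natural graph distances defined by matrix norms. The model is the cut
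distance~\cite{FK}, which induces the same topology as homomorphism
densities~\cite{BCLSV}. Color refinement corresponds to fractional
isomorphism~\cite{Tin} and to tree homomorphism counts~\cite{Dvo,DGR}. On this
basis B\"oker~\cite{Bok} defined the tree distance and the path distance, and showed
that they induce the topologies of tree and path densities. B\"oker et
al.~\cite{BLHVM} extended this to message passing networks. These equivalences
rest on compactness. For the cut distance, the bound of~\cite{BCLSV} requires
densities to agree up to a doubly exponentially small error. Quantitative
guarantees have been named as a challenge for the field~\cite{Pos}. H\"older and
bi-Lipschitz bounds are known for networks on graphs with a bounded number of
nodes~\cite{DD,SDDA,Sve}, with constants that depend on this number.

Kriege~\cite{Kri} approached the issue through walks. His node-centric kernels
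reach Weisfeiler-Leman expressiveness and have a parameter for the strictness of
the comparison, and he observed that less strict comparison can improve accuracy.
This leads to the question of what a non-strict kernel can guarantee. Strict
comparison is discontinuous, while weighted homomorphism densities are continuous
but exponentially insensitive (Proposition~\ref{prop:hom}). Can any kernel be both
stable and sensitive on graphs of all sizes?

\paragraph{Our contribution.}
We show that the answer is yes for dense graphs and no for sparse graphs. Our main
result (Theorem~\ref{thm:main}) is a kernel $K$ whose distance satisfies
\[
 \bigl(\dT(G,H)/34\bigr)^{10}\;\le\;\dist_K(G,H)\;\le\;1800\,\dT(G,H)^{1/8}
\]
for all labeled graphs, where $\dT$ is the tree distance. The same theorem gives a
complete kernel with bounds of this form for the cut distance. To our knowledge, no
embedding with size-independent polynomial bounds was known for either distance.

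The proof has two steps. We first replace color refinement by a convex program
whose solution is stable under approximate fractional isomorphisms
(Theorem~\ref{thm:stable}). We then compare distributions of spectral node features
up to rotation. The resulting kernels can be approximated in time polynomial in the
number of nodes, but exponential in a power of the inverse error. For walks we give
a faithful kernel that is evaluated in polynomial time on pairs of nodes
(Theorem~\ref{thm:walk}).

We also show that two different exponents are necessary
(Theorem~\ref{thm:exponents}), and that on the scale of sparse graphs every stable
kernel loses an exponential (Theorem~\ref{thm:sparse}).

\section{Fundamentals}
We view graphs as operators and introduce the distances used in the main result.

\subsection{Definitions and notation}
A \emph{graph} $G$ consists of a finite set $V$ of nodes, positive node weights $\mu$
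summing to one, a symmetric matrix $A\in[0,1]^{V\times V}$ and a labeling
$\sigma\colon V\to\Sigma$, where $\Sigma$ is countable. Simple graphs have uniform
node weights. We write $L^2(G)$ for $L^2(\mu)$ and $\one$ for the constant function.
The \emph{adjacency operator} is $(T_Gf)(u)=\sum_v A(u,v)f(v)\mu(v)$, and we call the
numbers $A(u,v)$ its \emph{entries}. Entries of other operators are defined in the
same way.

We denote the operator norm by $\norm{\cdot}$ and the Hilbert-Schmidt norm by
$\hs{\cdot}$, so that $\norm{T_G}\le\hs{T_G}\le1$. The \emph{cut norm}
$\norm{X}_\square$ is the maximum of $|\ip{f,Xg}|$ over functions $f,g$ with values
in $[0,1]$. If the entries of $X$ lie in $[-1,1]$, then
\begin{equation}\label{eq:norms}
 \norm{X}_\square\le\norm{X}\le\min\bigl\{1,\,3\norm{X}_\square^{1/2}\bigr\}.
\end{equation}
This follows from the Riesz-Thorin theorem, since over the complex numbers $X$ has
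norm at most $1$ from $L^1$ to $L^\infty$ and at most $8\norm{X}_\square$ from
$L^\infty$ to $L^1$.

\begin{lemma}\label{lem:calc}
Let $X,Y$ be self-adjoint with $\hs{X},\hs{Y}\le1$, and let $f\colon\R\to\mathbb{C}$
be $L$-Lipschitz and constant on $[-\eps,\eps]$. Then
$\hs{f(X)S-Sf(Y)}\le\sqrt2\,L\eps^{-1}\norm{XS-SY}$ for every operator $S$.
\end{lemma}
\begin{proof}
In eigenbases of $X$ and $Y$, the two operators have matrices
$(f(x_i)-f(y_k))S_{ik}$ and $(x_i-y_k)S_{ik}$. The first is supported on the rows with
$|x_i|>\eps$ and the columns with $|y_k|>\eps$, and there are at most $\eps^{-2}$ of
each. Every row and column of the second has norm at most $\norm{XS-SY}$.
\end{proof}

A \emph{kernel} has the form $K(G,H)=\ip{\Phi(G),\Phi(H)}$ for a map $\Phi$ into a
Hilbert space. Its distance is $\dist_K(G,H)=\norm{\Phi(G)-\Phi(H)}$.

\begin{definition}[Faithful kernel]
A kernel $K$ is \emph{faithful} to a distance $\delta$ with exponents $a,b>0$ if there
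are constants $c,C>0$ with $c\,\delta(G,H)^a\le\dist_K(G,H)\le C\,\delta(G,H)^b$ for all
graphs $G,H$.
\end{definition}

\subsection{Cut distance and tree distance}
Let $\pi$ be a coupling of the node weights of $G$ and $H$. The two coordinate
projections give isometries $J_G\colon L^2(G)\to L^2(\pi)$ and
$J_H\colon L^2(H)\to L^2(\pi)$. We define
\[
 D_\pi=J_GT_GJ_G^*-J_HT_HJ_H^*,\qquad M_\pi=J_G^*J_H .
\]
The entries of $D_\pi$ are $A_G(u,u')-A_H(v,v')$. The operators $M=M_\pi$ are exactly
the \emph{Markov operators}, those with non-negative entries and $M\one=\one$,
$M^*\one=\one$. They have norm one and are closed under products and adjoints.

Let $\mis(\pi)=\mis(M_\pi)$ be the probability under $\pi$ that the two nodes have
different labels. This quantity is linear in $M$. It satisfies $\mis(M^*)=\mis(M)$ and,
by composing couplings, $\mis(MM')\le\mis(M)+\mis(M')$.

\begin{definition}[Cut distance and tree distance]
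\[
 \dC(G,H)=\min_\pi\bigl(\norm{D_\pi}_\square+\mis(\pi)\bigr),\qquad
 \dT(G,H)=\min_M\bigl(\norm{T_GM-MT_H}_\square+\mis(M)\bigr).
\]
\end{definition}

Without labels these are the distances of~\cite{BCLSV} and~\cite{Bok}. Both are at
most $2$. Composing Markov operators gives the triangle inequality for $\dT$, and the
identity $T_GM_\pi-M_\pi T_H=J_G^*D_\pi J_H$ gives $\dT\le\dC$. For simple graphs of
the same order, $\dC$ vanishes exactly on isomorphic pairs, and $\dT$ vanishes exactly
on the pairs that color refinement does not distinguish~\cite{Tin}. Hence a kernel
faithful to $\dT$ has exactly Weisfeiler-Leman expressiveness.

In the proofs we use the auxiliary quantity
\[
 s(G,H)=\min_\pi\max\bigl\{\norm{D_\pi},\,\mis(\pi)^{1/2}\bigr\}.
\]
By~\eqref{eq:norms}, we have $\dC/2\le s\le3\,\dC^{1/2}$.

\section{Refining graphs stably}

Color refinement yields a canonical representative of a fractional isomorphism
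class, obtained by averaging the edge weights over the stable color classes. This
representative does not depend continuously on the graph~\cite[Section~7]{Bok}. We
replace the averaging operator by the solution of a penalized problem. The view of
color refinement as convex optimization over doubly stochastic matrices is due to
Kersting et al.~\cite{KMGG}. From now on $\eps$ is the reciprocal of a positive integer.

\begin{definition}[$\eps$-refinement]
For a positive semidefinite Markov operator $S$ on $L^2(G)$, let
\[
 e_G(S)=\norm{T_GS-ST_G}+\mis(S),\qquad F_G(S)=\hs{ST_G^2}^2+\eps^{-2}e_G(S),
\]
and let $S_G$ be a minimizer of $F_G$. The \emph{$\eps$-refinement} $R_\eps G$ has the
nodes, node weights and labels of $G$, and the adjacency operator $S_GT_GS_G$.
\end{definition}

The feasible set is compact and convex. The entries of $S_GT_GS_G$ are symmetric and
are averages of entries of $T_G$, so $R_\eps G$ is a graph. The function $F_G$ is a
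squared Hilbert norm plus a convex function. Comparing $S_G$ with $(1-t)S_G+tS$ as
$t\to0$ therefore gives, for all feasible $S$,
\begin{equation}\label{eq:strong}
 F_G(S)\ge F_G(S_G)+\hs{(S-S_G)T_G^2}^2 .
\end{equation}
We show that the refinement changes a graph little in tree distance, and that it
turns closeness in tree distance into closeness in cut distance.

\begin{theorem}\label{thm:stable}
For all graphs $G$ and $H$,
\[
 \dT(G,R_\eps G)\le3\eps\qquad\text{and}\qquad
 s(R_\eps G,R_\eps H)\le15\,\eps^{-1/2}\,\dT(G,H)^{1/8}.
\]
\end{theorem}
\begin{proof}
For the first claim write $S=S_G$, $T=T_G$ and $j=1/\eps$. Since $F_G(I)\le1$, we have
$e_G(S)\le\eps^2$. We use the Markov operator $S^j$ and the identity
\[
 TS^j-S^j(STS)=T(S^j-S^{j+2})+(TS^{j+1}-S^{j+1}T)S .
\]
The spectrum of $S$ lies in $[0,1]$, where $x^j(1-x^2)\le1/j$. The second summand has
norm at most $(j+1)\norm{TS-ST}$, and $\mis(S^j)\le j\mis(S)$. Hence
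$\dT(G,R_\eps G)\le1/j+(j+1)\eps^2\le3\eps$.

For the second claim let $M=M_\pi$ attain $\delta=\dT(G,H)$. Put $E=T_GM-MT_H$ and
$\eta=\norm{E}+\mis(M)$. By~\eqref{eq:norms}, $\eta\le4\sqrt\delta$.

\emph{Transferring a solution.} The operator $S'=MS_HM^*$ is feasible for $G$. From
\[
 T_GS'-S'T_G=ES_HM^*+M(T_HS_H-S_HT_H)M^*-MS_HE^*
\]
we get $e_G(S')\le e_H(S_H)+2\eta$. Moreover, $T_G^2M-MT_H^2=T_GE+ET_H$ has
Hilbert-Schmidt norm at most $2\eta$. With $Y=S_HT_H^2$ this gives
$\hs{S'T_G^2-MYM^*}\le2\eta$. Both operators in this difference have Hilbert-Schmidt
norm at most one, so
\[
 \hs{S'T_G^2}^2\le\hs{MY}^2+4\eta=\hs{Y}^2-\hs{(J_H-J_GM)Y}^2+4\eta .
\]
The equality holds because $J_GM=J_GJ_G^*J_H$, where $J_GJ_G^*$ is an orthogonal
projection. Together with~\eqref{eq:strong} we obtain
\[
 \hs{(S'-S_G)T_G^2}^2+\hs{(J_H-J_GM)S_HT_H^2}^2\le F_H(S_H)-F_G(S_G)+6\eta\eps^{-2}.
\]
We add the same inequality with $G$ and $H$ exchanged and $M^*$ in place of $M$. The
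optimal values cancel, so each of the four squares is at most $\zeta^4$, where
$\zeta=(12\eta\eps^{-2})^{1/4}$.

If $\norm{X}\le1$ and $T$ is self-adjoint, then
$\norm{XT}^2=\norm{XT^2X^*}\le\norm{XT^2}$. This applies to $X=S'-S_G$, a difference of
two positive semidefinite contractions, and to $X=(J_H-J_GM)S_H$. Thus
\begin{equation}\label{eq:two}
 \norm{(MS_HM^*-S_G)T_G}\le\zeta,\qquad\norm{(J_H-J_GM)S_HT_H}\le\zeta,
\end{equation}
and likewise with $G$ and $H$ exchanged.

\emph{Comparing the refinements.} Consider the sequence
\begin{gather*}
 J_GS_GT_GS_GJ_G^*,\qquad J_GS_GT_GMS_HM^*J_G^*,\\
 J_GS_GMT_HS_HM^*J_G^*,\qquad J_GS_GMT_HS_HJ_H^* .
\end{gather*}
By the adjoints of~\eqref{eq:two}, consecutive terms differ in norm by at most $\z eta$,
$\norm{E}$ and $\zeta$. Exchanging $G$ and $H$ and taking adjoints shows that
$J_HS_HT_HS_HJ_H^*$ is within $2\zeta+\norm{E}$ of $J_GS_GT_GMS_HJ_H^*$. This operator is
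within $\norm{E}$ of the last term of the sequence.

So the operator $D_\pi$ of the pair $R_\eps G,R_\eps H$ has norm at most
$4\zeta+3\norm{E}$. We have $\zeta\le48^{1/4}\eps^{-1/2}\delta^{1/8}$,
$\norm{E}\le\norm{E}^{1/4}\le3^{1/4}\delta^{1/8}$ and $\mis(\pi)^{1/2}\le\delta^{1/8}$,
and the claim follows.
\end{proof}

\section{Comparing graphs by spectral features}

We now embed graphs at a single scale $\eps$ of the cut distance, and then combine the
scales. A graph is represented by a distribution of node features, which is defined
up to a rotation. This spectral view of the cut distance goes back to
Szegedy~\cite{Sze}.

\subsection{Feature distributions and their properties}
Let $d=\eps^{-2}$. Define $h(t)=(t-\eps)/\sqrt t$ for $t>\eps$ and $h(t)=0$ otherwise.
This function is $\eps^{-1/2}$-Lipschitz, and $|h(t)^2-h(-t)^2-t|\le2\eps$ for all $t$.

Let $f_i$ be an orthonormal eigenbasis of $T_G$ with eigenvalues $\lambda_i$. The
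\emph{feature vector} $a_G(u)\in\R^d\oplus\R^d$ of a node $u$ lists in its first block
the values $h(\lambda_i)f_i(u)$ with $\lambda_i>\eps$, and in its second block the values
$h(-\lambda_i)f_i(u)$ with $\lambda_i<-\eps$. Both blocks are padded with zeros. Let
$B_G\colon\R^{2d}\to L^2(G)$ be given by $(B_Gz)(u)=\ip{a_G(u),z}$, and let
$I_\pm=I\oplus(-I)$. Then
\begin{equation}\label{eq:features}
 \norm{B_G}\le1,\qquad\norm{T_G-B_GI_\pm B_G^*}\le2\eps,\qquad
 \norm{a_G(u)}^2\le\eps^{-1}.
\end{equation}
The last bound uses $h(t)^2\le t^2/\eps$ and
$\sum_i\lambda_i^2f_i(u)^2=\sum_vA(u,v)^2\mu(v)\le1$. All three bounds remain valid if
the features are transformed by an element of $\Gamma=O(d)\times O(d)$.

Draw a node $u$ from $\mu$ and an independent standard Gaussian vector $\xi$. Let
$\psi_G\in L^2(\R^{2d}\times\Sigma)$ be the square root of the density of
$(a_G(u)+\eps\xi,\,\sigma(u))$, as in the Bhattacharyya kernel~\cite{JKH}. The group
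$\Gamma$ acts on this space by isometries, and $Q\psi_G$ belongs to the features $Qa_G$.
We set
\[
 \rho(G,H)=\min_{Q\in\Gamma}\norm{\psi_G-Q\psi_H}.
\]
The function $(\sqrt x-\sqrt y)^2$ is jointly convex. The square roots of two Gaussian
densities with means $a,a'$ and covariance $\eps^2I$ have inner product
$\exp(-\norm{a-a'}^2/(8\eps^2))$. Hence every coupling $\pi$ satisfies
\begin{equation}\label{eq:hellinger}
 \norm{\psi_G-Q\psi_H}^2\le2\mis(\pi)+\frac{1}{4\eps^2}\,\E_\pi\norm{a_G(u)-Qa_H(v)}^2 .
\end{equation}

\begin{lemma}\label{lem:rho}
We have $\rho(G,H)\le2\eps^{-5/2}s(G,H)$ and $\dC(G,H)\le8\eps+3\rho(G,H)$.
\end{lemma}
\begin{proof}
Let $\pi$ attain $s=s(G,H)$, and put $X=J_GT_GJ_G^*$ and $Y=J_HT_HJ_H^*$. Let $B$ and $B'$
be the restrictions of $J_GB_G$ and $J_HB_H$ to the first block, so that $BB^*=h(X)^2$
and $B'B'^*=h(Y)^2$. By polar decomposition, $B^*B'$ has the same non-zero singular
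values as $h(X)h(Y)$. Their sum equals $\max_{Q\in O(d)}\tr(B^*B'Q)$ and is at least
$\tr(h(X)h(Y))$. With Lemma~\ref{lem:calc} we conclude
\[
 \min_{Q\in O(d)}\hs{B-B'Q}^2\le\hs{h(X)-h(Y)}^2\le2\eps^{-3}s^2 .
\]
The same holds for the second block. So some $Q\in\Gamma$ satisfies
$\E_\pi\norm{a_G(u)-Qa_H(v)}^2\le4\eps^{-3}s^2$, and~\eqref{eq:hellinger} gives
$\rho^2\le3\eps^{-5}s^2$.

For the second inequality, transform the features of $H$ so that
$\norm{\psi_G-\psi_H}=\rho$. By Cauchy-Schwarz, the two distributions have total
variation distance at most $\rho$. We can therefore realize the pairs $(u,\xi)$ and
$(v,\xi')$ on one probability space such that the event
\[
 \mathcal{E}=\{a_G(u)+\eps\xi=a_H(v)+\eps\xi'\text{ and }\sigma(u)=\sigma(v)\}
\]
has probability at least $1-\rho$. Let $\pi$ be the law of $(u,v)$, so that
$\mis(\pi)\le\rho$. We regard all functions as functions on this probability space. On
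$\mathcal{E}$ we have $(B_G-B_H)z=\eps\ip{\xi'-\xi,z}$, and thus
$\norm{\one_{\mathcal{E}}(B_G-B_H)}\le2\eps$.

Let $f,g$ have values in $[0,1]$. Multiplying both by $\one_{\mathcal{E}}$ changes
$\ip{f,D_\pi g}$ by at most $2\rho$. Replacing $D_\pi$ by
$B_GI_\pm B_G^*-B_HI_\pm B_H^*$ changes it by at most $4\eps$
by~\eqref{eq:features}. What remains is at most
$2\norm{\one_{\mathcal{E}}(B_G-B_H)}\le4\eps$ in absolute value.
\end{proof}

\subsection{Removing the choice of basis}
We average a Gaussian kernel over the Haar probability measure of $\Gamma$, following
Haasdonk et al.~\cite{HVB}, and normalize the result. A narrow Gaussian makes the
average behave like a maximum over the group, as in Barvinok's estimates for functions
on orbits~\cite{Bar}. The normalizing factor can be exponentially small, but it will
enter the Lipschitz constant only through its logarithm.

\begin{definition}[Spectral kernel at scale $\eps$]
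With $\beta=16\eps^{-7}$, let
\[
 Z(x,y)=\int_\Gamma e^{-\beta\norm{x-Qy}^2}\,dQ,\qquad
 K_\eps(G,H)=\frac{Z(\psi_G,\psi_H)}{\sqrt{Z(\psi_G,\psi_G)\,Z(\psi_H,\psi_H)}} .
\]
\end{definition}

If $\varphi$ is a feature map of the Gaussian kernel, then
$\bar\varphi(x)=\int\varphi(Qx)\,dQ$ is a $\Gamma$-invariant feature map of $Z$. So $K_\eps$
is a kernel with unit feature vectors
$\Phi_\eps(G)=\bar\varphi(\psi_G)/\norm{\bar\varphi(\psi_G)}$. They do not depend on the
eigenbasis.

\begin{proposition}\label{prop:scale}
We have $\dist_{K_\eps}(G,H)\le60\,\eps^{-17/2}s(G,H)$. If $\dC(G,H)>11\eps$, then
$\dist_{K_\eps}(G,H)\ge1$.
\end{proposition}
\begin{proof}
We may assume that $y=\psi_H-\psi_G$ has norm $\rho=\rho(G,H)$. Let $x_t=\psi_G+ty$ for
$t\in[0,1]$.

\emph{The normalizing factor.} Put $r=\eps^5/2$ and suppose $\norm{Q-I}\le r$.
By~\eqref{eq:features} and by~\eqref{eq:hellinger} for the identity coupling,
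$\beta\norm{x_t-Qx_t}^2\le\beta r^2/(4\eps^3)=1$ for $t\in\{0,1\}$. By convexity this holds
for all $t$. A volume argument in $\R^{d\times d}$ covers $O(d)$ by at most $(3/r)^{d^2}$
balls of radius $r$ with centers in $O(d)$, and these balls have equal Haar measure.
Therefore
\begin{equation}\label{eq:Z}
 Z(x_t,x_t)\ge e^{-1}(r/3)^{2d^2}\ge e^{-L},\qquad\text{where }L=9\eps^{-5}.
\end{equation}
Here we used $\ln(1/\eps)\le1/(e\eps)$.

\emph{Distant graphs.} If $\dC(G,H)>11\eps$, then $\rho>\eps$ by Lemma~\ref{lem:rho}.
Hence $K_\eps(G,H)\le e^{L-\beta\eps^2}\le e^{-7}$, and the distance is at least one.

\emph{Close graphs.} Fix $t$ and write $x=x_t$. Let $\nu$ be the distribution on $\Gamma$
with density $e^{-\beta\norm{x-Qx}^2}/Z(x,x)$. Since
$\E_\nu e^{\beta\norm{x-Qx}^2}=1/Z(x,x)$, Jensen's inequality and~\eqref{eq:Z} give
$\beta\,\E_\nu\norm{x-Qx}^2\le L$. Differentiating $Z$ in direction $y$ once in each
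argument yields
\[
 \frac{\norm{\frac{d}{dt}\bar\varphi(x_t)}^2}{\norm{\bar\varphi(x_t)}^2}
 =\E_\nu\bigl[2\beta\ip{y,Qy}-4\beta^2\ip{x-Qx,y}\ip{x-Qx,Qy}\bigr]
 \le(2\beta+4\beta L)\rho^2 .
\]
The left side bounds the squared speed of the normalized curve, which joins
$\Phi_\eps(G)$ to $\Phi_\eps(H)$. The right side is at most $(30\eps^{-6}\rho)^2$.
Lemma~\ref{lem:rho} completes the proof.
\end{proof}

\subsection{Faithful kernels}
\begin{definition}[Cut kernel and stable Weisfeiler-Leman kernel]
With $\eps$ ranging over $1,\frac12,\frac14,\dots$, let
\[
 K_\square(G,H)=\sum_\eps\eps^{20}K_\eps(G,H),\qquad
 K_{\mathrm{WL}}(G,H)=\sum_\eps\eps^{20}K_\eps(R_\eps G,R_\eps H).
\]
\end{definition}

\begin{theorem}\label{thm:main}
For all graphs $G$ and $H$,
\begin{align*}
 \bigl(\dT(G,H)/34\bigr)^{10}&\le\dist_{K_{\mathrm{WL}}}(G,H)\le1800\,\dT(G,H)^{1/8},\\
 \bigl(\dC(G,H)/22\bigr)^{10}&\le\dist_{K_\square}(G,H)\le280\,\dC(G,H)^{1/2}.
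\end{align*}
\end{theorem}
\begin{proof}
Both feature maps are direct sums over the scales with weights $\eps^{10}$. Let
$\delta=\dT(G,H)$. Theorem~\ref{thm:stable} and Proposition~\ref{prop:scale} give
\begin{equation}\label{eq:up}
 \dist_{K_\eps}(R_\eps G,R_\eps H)\le900\,\eps^{-9}\delta^{1/8}.
\end{equation}
Summing with the weights yields the upper bound. By Theorem~\ref{thm:stable}, we also
have $\dC(R_\eps G,R_\eps H)\ge\dT(R_\eps G,R_\eps H)\ge\delta-6\eps$. Therefore
\begin{equation}\label{eq:low}
 \delta>17\eps\quad\Longrightarrow\quad\dist_{K_\eps}(R_\eps G,R_\eps H)\ge1 .
\end{equation}
If $\delta>0$, some scale satisfies $\delta/34\le\eps<\delta/17$, which yields the lower
bound.

For $K_\square$ we argue in the same way. The distance at scale $\eps$ is at most
$180\,\eps^{-17/2}\dC(G,H)^{1/2}$, and it is at least one if $\dC(G,H)>11\eps$.
\end{proof}

Kriege~\cite{Kri} contrasts implicit feature spaces with the bottleneck of fixed-size
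embeddings. At a given resolution of the tree distance, a constant number of bits per
graph turns out to be enough.

\begin{corollary}
For every $\eps$ there is a random map $b$ from graphs to $\{-1,1\}$ such that
$\Pr[b(G)\ne b(H)]$ is at most $450\,\eps^{-9}\dT(G,H)^{1/8}$, and is at least $1/3$
whenever $\dT(G,H)>17\eps$.
\end{corollary}
\begin{proof}
Let $b(G)$ be the sign of a standard Gaussian linear functional at
$\Phi_\eps(R_\eps G)$, as in~\cite{Cha}. Two unit vectors at distance $t$ receive
different signs with probability $(2/\pi)\arcsin(t/2)$. This is at most $t/2$, and at
least $1/3$ if $t\ge1$. Now apply~\eqref{eq:up} and~\eqref{eq:low}.
\end{proof}

\subsection{Computation}
We count operations on real numbers, including elementary functions and Gaussian
sampling, and treat eigendecomposition as a polynomial-time step.

\begin{proposition}
For simple graphs with at most $n$ nodes, $K_\square$ and $K_{\mathrm{WL}}$ can be
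approximated to additive error $\gamma$, with probability $2/3$, in time
$\mathrm{poly}(n)\cdot2^{\mathrm{poly}(1/\gamma)}$.
\end{proposition}
\begin{proof}
It suffices to consider the scales $\eps\ge\gamma/2$. Minimizing $F_G$ is a semidefinite
program with one variable per pair of nodes. If $S$ is optimal up to $\omega$, then
$\norm{(S-S_G)T_G}\le\omega^{1/4}$ by~\eqref{eq:strong}. So $ST_GS$ is within
$2\omega^{1/4}$ of $S_GT_GS_G$, and $\omega=\mathrm{poly}(\gamma)$ suffices by
Proposition~\ref{prop:scale}.

By~\eqref{eq:Z}, the values of $Z$ are needed up to an additive error
$2^{-\mathrm{poly}(1/\gamma)}$. Each is the mean of a bounded, $2\beta$-Lipschitz function
of an inner product $\ip{\sqrt p,\sqrt q}$, where $p$ and $q$ are mixtures of at most $n$
Gaussians. This inner product is the mean of $2\sqrt{pq}/(p+q)\in[0,1]$ under $(p+q)/2$.
We estimate both means by sampling and apply Hoeffding's inequality.
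\end{proof}

\section{Comparing graphs by unitary walks}

At the expressive power of the classical random walk kernel, faithfulness can be
achieved in polynomial time. We replace the steps of the geometric random walk kernel
by unitary ones. Unitary walks have been used in other graph kernels,
\emph{e.g.},~\cite{BRTH}. In this section the alphabet has a fixed size $k$, and
constants may depend on $k$.

Let $\Pi_a$ be multiplication by the indicator of the label $a$. For an operator
$S\colon L^2(H)\to L^2(G)$ with $\norm{S}\le1$, put
$\iota(S)=(2-2\ip{\one,S\one})^{1/2}$. This number bounds both $\norm{S\one-\one}$ and
$\norm{S^*\one-\one}$.

\begin{definition}[Walk distance]
The \emph{walk distance} $\dW(G,H)$ is the minimum of $\norm{T_GS-ST_H}+\iota(S)$ over all
real $S$ with $\norm{S}\le1$ and $\Pi_aS=S\Pi_a$ for every label $a$.
\end{definition}

The walk distance vanishes exactly when all labeled walk densities
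$\ip{\one,\Pi_{a_0}T\Pi_{a_1}\cdots T\Pi_{a_\ell}\one}$ agree. Indeed, in that case
matching the vectors $\Pi_{a_0}T\cdots T\Pi_{a_\ell}\one$ of the two graphs defines an
isometry between invariant subspaces, which we extend by zero. The converse is
immediate.

For unlabeled graphs, B\"oker's path distance~\cite{Bok} is the same minimum under the
constraint $\iota(S)=0$. The two distances agree up to a factor of four. To see this,
let $P_0$ be the projection onto the constants and note that $P_0+(I-P_0)S(I-P_0)$ is
within $2\iota(S)$ of $S$.

Let $g(t)=\operatorname{sign}(t)\max\{|t|-\eps,0\}$. We use $k+2$ \emph{steps} $w$, which
act on complex functions on $G$ by the unitary operators
\[
 w_G\in\bigl\{e^{ig(T_G)},\,e^{-ig(T_G)}\bigr\}\cup\{I-2\Pi_a\mid a\in\Sigma\}.
\]

\begin{definition}[Unitary walk kernel]
With $q=\eps^{20}$, let $P_{GH}$ be the solution of
\begin{equation}\label{eq:walk}
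 P_{GH}=q\,\one\one^*+\frac{1-q}{k+2}\sum_w w_GP_{GH}w_H^* .
\end{equation}
We define $W_\eps(G,H)=\hs{P_{GH}}^2$ and $K_{\mathrm{walk}}=\sum_\eps\eps^{44}W_\eps$, where
$\eps$ ranges over $1,\frac12,\frac14,\dots$.
\end{definition}

Equation~\eqref{eq:walk} is a linear system with one unknown per pair of nodes and
condition number at most $2/q$. Since $W_\eps\le1$, the kernel can be computed to error
$\gamma$ in time polynomial in $n$ and $\log(1/\gamma)$.

\begin{theorem}\label{thm:walk}
The function $K_{\mathrm{walk}}$ is a kernel, and there is $c>0$ such that
$c\,\dW(G,H)^{36}\le\dist_{K_{\mathrm{walk}}}(G,H)\le8\,\dW(G,H)$ for all graphs $G,H$.
\end{theorem}
\begin{proof}
Let $p$ be a random word of uniform steps, having length $t$ with probability
$q(1-q)^t$. For a square-integrable function $f$ of $p$, let $X_Gf=\E[f(p)\,p_G\one]$.
Then $\hs{X_G}=1$ and $P_{GH}=X_GX_H^*$. So $W_\eps$ is a kernel with feature map
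$G\mapsto X_G^*X_G$. Write $\Delta=\hs{X_G^*X_G-X_H^*X_H}$ for its distance.

\emph{Upper bound.} The entry of $X_G^*X_G$ at $(p,p')$ is $\ip{\one,z_G\one}$ for a word
$z$ of length $t=|p|+|p'|$. Let $S$ attain $\dW(G,H)$ and put $E=T_GS-ST_H$. By
Lemma~\ref{lem:calc}, moving $S$ through one step costs at most
$\sqrt2\eps^{-1}\norm{E}$. Hence the entries for $G$ and $H$ differ by at most
$2\iota(S)+\sqrt2\,t\eps^{-1}\norm{E}$. Since $\E\,t^2\le8/q^2$, we obtain
$\Delta\le4\eps^{-21}\dW(G,H)$. Summing with the weights $\eps^{22}$ gives the upper bound.

\emph{Lower bound.} We show that $\Delta\le\eps^{14}$ implies $\dW(G,H)=O(\eps)$. A scale
$\eps$ that is a small constant multiple of $\dW(G,H)$ then contributes at least
$\eps^{22}\eps^{14}$, as required. Let
\[
 P=P_{HH},\qquad\tau=\eps^4,\qquad N=X_H^*(P+\tau)^{-1},\qquad
 S=X_GN=P_{GH}(P+\tau)^{-1}.
\]
Note that $\norm{N}\le\tau^{-1/2}$.

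First, $S$ nearly commutes with all steps. By~\eqref{eq:walk}, the operator $P_{GH}$ is
within $2q$ of the mean of $w_GP_{GH}w_H^*$ in Hilbert-Schmidt norm. As the steps are
unitary, the mean of $\hs{w_GP_{GH}-P_{GH}w_H}^2$ is at most $4q$. The same holds for
$P$. The resolvent identity now gives
$\hs{w_GS-Sw_H}=O(\sqrt q/\tau^2)=O(\eps^2)$ for every step $w$.

Second, $S$ is nearly a contraction. We have $N^*X_H^*X_HN=P^2(P+\tau)^{-2}$, and thus
$\norm{S}^2\le1+\Delta/\tau\le1+\eps^2$.

Third, $S$ nearly preserves $\one$. Let $f_0$ be $1/q$ times the indicator of the empty
word. Then $X_Gf_0=\one$, $X_Hf_0=\one$ and $\norm{f_0}=q^{-1/2}$. So
$\ip{\one,S\one}=\ip{f_0,X_G^*X_GN\one}$ is within $\Delta/\sqrt{q\tau}\le\eps^2$ of
\[
 \ip{f_0,X_H^*X_HN\one}=1-\ip{\one,Y\one},\qquad\text{where }Y=\tau(P+\tau)^{-1}.
\]
Since $Y$ is a decreasing function of $P$, the rearrangement inequality gives
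$\tr(YwPw^*)\ge\tr(YP)$ for every unitary $w$. We multiply~\eqref{eq:walk} for $P$ by $Y$
and take traces. This shows
$\ip{\one,Y\one}\le\tr(YP)\le\tau\operatorname{rank}P$.

To bound the rank, apply all $\Pi_a$ to $\one$ and to the eigenvectors of $T_H$ with
$|\lambda|>\eps$. The span of the resulting vectors contains $\one$ and is invariant under
all steps. Hence $\operatorname{rank}P\le k(\eps^{-2}+1)$, and
$\ip{\one,S\one}=1+O(\eps^2)$.

It remains to correct $S$. For $x,y\in[-1,1]$ we have $|x-y|\le2|e^{ix}-e^{iy}|$. Comparing
matrices in eigenbases therefore gives $\hs{g(T_G)S-Sg(T_H)}=O(\eps^2)$, and so
$\norm{T_GS-ST_H}=O(\eps)$. The operator $\sum_a\Pi_aS\Pi_a$ is within $O(\eps^2)$ of $S$ and
has norm at most $\norm{S}$. Its entrywise real part, divided by $1+\eps^2$, is feasible
for the walk distance and has value $O(\eps)$.
\end{proof}

\section{Limits of faithful comparison}

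We show that the standard construction of kernels from pattern counts is not faithful.
We then prove two restrictions that apply to all kernels.

\subsection{Relation to homomorphism kernels}
The \emph{homomorphism density} of a simple graph $F$ in $G$ is
$t(F,G)=\E\prod_{xy\in E(F)}A(u_x,u_y)$, where the nodes $u_x$ are drawn independently from
$\mu$.

\begin{proposition}\label{prop:hom}
No kernel $\sum_Fc_F\,t(F,G)\,t(F,H)$ with summable weights $c_F\ge0$ is faithful to $\dT$
or to $\dC$ on unlabeled graphs.
\end{proposition}
\begin{proof}
Let $j\ge3$. The nodes of $G$ are the even numbers in $\{0,\dots,j\}$ and those of $H$ are
the odd ones. In both graphs $\mu(u)=\binom ju2^{1-j}$ and $A(u,v)=(u+v)/(4j)\le1/2$. The
two weight distributions have the same moments of order less than $j$. So the densities
of $F$ agree if $F$ has fewer than $j$ edges, and otherwise both are at most $2^{-j}$.
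The kernel distance is thus $O(2^{-j})$.

The degree functions $f=T_G\one$ and $f'=T_H\one$ have equal norms, and
$|f(u)-f'(v)|\ge1/(4j)$ for all $u,v$. Every coupling $\pi$ therefore satisfies
\[
 \ip{f,(T_GM_\pi-M_\pi T_H)\one}=\tfrac12\E_\pi(f(u)-f'(v))^2\ge1/(32j^2).
\]
Hence $\dC(G,H)\ge\dT(G,H)\ge1/(32j^2)$.
\end{proof}

\subsection{The gap between the exponents}
The following lemma is a form of the obstruction of Khot and Naor~\cite{KN} for
quotients of the hypercube. We call two cosets of a code in $\mathbb{F}_2^m$ \emph{adjacent}
if their Hamming distance is at most one, and \emph{far} if it is at least $m/10$.

\begin{lemma}\label{lem:code}
For every large even $m$ there is a linear code $\mathcal{C}\subseteq\mathbb{F}_2^m$ with the
following property. If a map $\Phi$ from its cosets to a Hilbert space sends all adjacent
cosets to distance at most $r$, then it sends two far cosets to distance at most $4r$.
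\end{lemma}
\begin{proof}
A Hamming ball of radius $m/10$ has at most $2^{0.47m}$ points. By the Gilbert-Varshamov
bound there is a code $\mathcal{C}$ of dimension $m/2$ whose dual has minimum distance at
least $m/10$. Regard $\Phi$ as a function on $\mathbb{F}_2^m$. Its Fourier coefficients
$\hat\Phi(\chi)$ vanish outside the dual code. For uniform $y,y'$ and a uniform unit vector
$e_i$ we get
\[
 \E\norm{\Phi(y)-\Phi(y')}^2=2\sum_{\chi\ne0}\norm{\hat\Phi(\chi)}^2
 \le20\sum_\chi\frac{|\chi|}{m}\norm{\hat\Phi(\chi)}^2
 =5\,\E\norm{\Phi(y)-\Phi(y+e_i)}^2\le5r^2 .
\]
The cosets of $y$ and $y'$ are far with probability at least $1-2^{-0.03m}\ge1/2$.
\end{proof}

\begin{theorem}\label{thm:exponents}
If a kernel is faithful to $\dT$ or to $\dC$ with exponents $a,b$ over an infinite
alphabet, then $a\ge2b$. In particular, no power of either distance has a bi-Lipschitz
embedding into Hilbert space.
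\end{theorem}
\begin{proof}
We associate a bipartite graph with each coset. It has a node $i$ with label $i$ and
weight $1/(2m)$ for every coordinate $i\in\{1,\dots,m\}$. It also has a node with label $0$
for every word $z$ of the coset, and these nodes share the remaining weight equally. We
set $A(i,z)=z_i$. For adjacent cosets, matching $z$ with $z+e_i$ shows
$\dT\le\dC\le1/m$.

Let $G,H$ belong to far cosets, let $M=M_\pi$ be a Markov operator, and put
$E=T_GM-MT_H$ and $\theta=\mis(M)$. For $x\in\{-1,1\}^m$, let $g_x$ be $x_i$ at the
coordinate $i$ and zero at the words, in both graphs. Then
$\norm{Mg_x-g_x}_1\le2\theta$. At a word $z$ of $G$ we have
\[
 (T_Gg_x-MT_Hg_x)(z)=\ip{x,z-\bar z}/(2m).
\]
Here $\bar z\in[0,1]^m$ is the expected partner of $z$ under $\pi$, where coordinate nodes
count as the zero vector.

By Khintchine's inequality, $\E_x|\ip{x,z-\bar z}|\ge\sum_i|z_i-\bar z_i|/\sqrt{3m}$. The
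sum is the expected Hamming distance between $z$ and its partner. Pairs of words have
mass at least $1/2-\theta$, so
\[
 4\norm{E}_\square\ge\E_x\norm{Eg_x}_1\ge\frac{1/2-\theta}{20\sqrt{3m}}-2\theta .
\]
Hence $\dC\ge\dT=\Omega(m^{-1/2})$ for far cosets. Lemma~\ref{lem:code} gives
$m^{-a/2}=O(m^{-b})$.
\end{proof}

\subsection{Sparse graphs}
The distances above measure differences relative to $n^2$ edges. For simple graphs of
bounded degree, the natural analogue uses the entrywise $\ell_1$ norm in Grohe's
distance~\cite{Grohe}. With adjacency matrices $A_G,A_H$ and couplings viewed as matrices,
let
\[
 \dS(G,H)=\min_\pi\Bigl(\sum_{u,v}\bigl|(A_G\pi-\pi A_H)_{uv}\bigr|+\mis(\pi)\Bigr).
\]
This distance has the same zeros as $\dT$.

\begin{theorem}\label{thm:sparse}
Suppose that $\dist_K\le C\,\dS^{\,b}$ with $b>0$ on simple graphs with maximum degree four
and seven labels. Then for arbitrarily small $\eps$ there are such graphs with
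$\dS(G,H)\ge\eps$ and $\dist_K(G,H)\le2^{-\Omega(1/\eps)}$. In particular, no kernel is
faithful to $\dS$.
\end{theorem}
\begin{proof}
Fix a cubic graph on $\{1,\dots,m\}$ from a family of expanders, and let
$\ell=\lceil\log_2m\rceil+1$. The graph of a coset has one copy of the expander for every
word $z$. We call its nodes $(z,i)$ \emph{roots} and give them a common label. To the root
$(z,i)$ we attach a path with $\ell$ further nodes. The node at height $t$ is labeled by
$t\bmod3$ and the $t$-th bit of the binary encoding of $(i,z_i)$. The graphs of adjacent
cosets differ in at most one label per copy, so their distance is at most $1/m$.

Let $G,H$ belong to far cosets, and let $\pi$ attain $\delta=\dS(G,H)$. We call
$\sum_{u,v}|(A_G\pi-\pi A_H)_{uv}|$ the \emph{residual}. Delete from $\pi$ all pairs with
different labels. Since the degrees are bounded, the residual remains $O(\delta)$. The
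pairs of roots still have mass at least $1/(\ell+1)-\delta$.

Let $u,v$ be nodes of $G,H$ at the same height $t<\ell$, with successors $u^+,v^+$ on their
paths. Because of the labels, the entry of $A_G\pi-\pi A_H$ at $(u,v^+)$ is
$\pi(u^+,v^+)-\pi(u,v)$. If two paths carry different encodings, then $\pi$ vanishes at
some height along them. Summing these entries along the paths shows that the pairs of
roots with different encodings have total mass $O(\delta)$. We delete them as well, and
the residual is still $O(\delta)$.

The remaining pairs of roots have the form $((z,i),(z',i))$ with $z_i=z'_i$. Denote their
masses by $\pi_i(z,z')$. For an edge $ij$ of the expander, the entry of
$A_G\pi-\pi A_H$ at $((z,i),(z',j))$ is $\pi_j(z,z')-\pi_i(z,z')$. For fixed $z,z'$, the
function $i\mapsto\pi_i(z,z')$ vanishes on at least $m/10$ nodes. Edge expansion, applied
to its level sets, gives
\[
 \sum_i\pi_i(z,z')=O\Bigl(\sum_{ij}|\pi_i(z,z')-\pi_j(z,z')|\Bigr),
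\]
where the second sum ranges over the edges. Summing over $z,z'$ yields
$1/(\ell+1)-O(\delta)=O(\delta)$. So far cosets have $\delta=\Omega(1/\log m)$, while
Lemma~\ref{lem:code} provides far cosets with kernel distance $O(m^{-b})$.
\end{proof}

\section{Conclusion and future work}

For dense graphs, non-strict comparison admits polynomial guarantees in both directions
at each of three levels of expressiveness: walk counts, color refinement and isomorphism.
On the scale of sparse graphs, no kernel has such a guarantee for fractional isomorphism.

Our results are theoretical, and two quantitative questions remain. We have not
determined the best ratio $a/b$ of the exponents, which lies between $2$ and $20$ for the
cut distance and between $2$ and $80$ for the tree distance. We also do not know a kernel
faithful to the tree distance that can be evaluated in time polynomial in both $n$ and the
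inverse error. The $\eps$-refinement can be approximated within this time, so the
obstacle is the average over rotations.

\end{document}
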